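# The generalized Newton flow for nonlinear equality constraints with rank-deficient Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the generalized Newton flow, which continuation methods use to find a feasible point of $m$ equations in $n\ge m$ variables, without assuming that the Jacobian has full rank everywhere. Each trajectory is a time-changed projected gradient trajectory. It follows that almost every bounded trajectory drives the residual to zero, unless it ends at a semidefinite singular point, which we call a trap. We then determine how many spare variables remove all traps from a random polynomial system of fixed degree $d$ on the sphere. With high probability, the flow reaches a solution from almost every initial point if $n-m\ge(1+\epsilon)\sqrt{n\log_3 n}$. For $d\ge7$, it breaks down on an open set if $n-m\le(1-\epsilon)\sqrt{n\log_3 n}$. Finally, $O(\sqrt n)$ spare variables suffice for one prescribed initial point.

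## 1 Introduction

We study the feasibility phase of continuation methods for the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$
where $c:\mathbb R^n\to\mathbb R^m$ has the Jacobian $A(x)$. We call $k=n-m\ge0$ the number of *spare variables*. Luo, Xiao and Zhang [13] treat (1) with two flows that go back to Tanabe [21, 22]. They first find a feasible point by following the generalized Newton flow
$$\frac{dz}{d\tau}=-A(z)^\dagger c(z),\qquad z(0)=z_0.\tag{2}$$
Then they follow a regularized form of the projected gradient flow
$$\frac{dx}{dt}=-\big(I-A(x)^\dagger A(x)\big)\nabla f(x).\tag{3}$$

The usual analysis of (2) and its discretizations assumes that $A^\dagger$ is bounded [12, 18]. For square systems, rank loss is a real obstacle to Newton's method [5, 6]. For underdetermined systems, engineers distinguish elliptic from hyperbolic singular points [1]. Chitour, Ji and Trélat [7] lift paths through singular points under uniform bounds on the second differential.

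For random polynomial systems, Montanari and Subag prove that the least-squares gradient flow converges when $m/n$ is below a constant [15]. They also prove that a Hessian descent method finds a solution in polynomial time when $k$ is a large, unspecified multiple of $\sqrt{n\ln n}$ [16]. Singularities of random polynomial maps in fixed dimension are studied in [10].

The experiments in [13] use $n=2000$ with $m=10$, $1000$ and $1999$, but the theory does not depend on $k$. Here, we ask: **how many spare variables make the flow (2) globally convergent although its Jacobian loses rank?** We show that (2) is an instance of (3), and use this to identify the singular points that can stop it (Theorem 1). For random systems, the answer is
$$k_n=\sqrt{n\log_3 n},$$
whatever the fixed degree $d\ge7$ (Theorem 2). The sufficiency part holds for all $d\ge2$. From one prescribed initial point, $O(\sqrt n)$ spare variables suffice (Theorem 3). This is below the range of [16] and uses no second derivatives, but we do not bound the running time.

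Section 2 relates the two flows and defines traps. Section 3 proves the convergence theorem. Section 4 treats random systems, and Section 5 concludes.

## 2 The generalized Newton flow

Let $M$ be $\mathbb R^n$ or the unit sphere $S^n\subset\mathbb R^{n+1}$. Let $c:M\to\mathbb R^m$ be real-analytic, with differential $A(z)$ on the tangent space of $M$. On the sphere, (2) coincides with the Euclidean flow of the system enlarged by $\|z\|^2-1=0$.

A point is *regular* if $A(z)$ has rank $m$, and *singular* otherwise. We assume that a regular point exists, so almost every point is regular. The trajectory from a regular point is the maximal solution of (2) within the regular set, defined on $[0,\tau^*)$.

### 2.1 The leaves of the flow

Since $AA^\dagger=I$ at regular points, we have
$$c(z(\tau))=e^{-\tau}c(z_0).\tag{4}$$
Thus the flow preserves $\phi=c/\|c\|$, the map used by Smale [20] for square systems. We call $N_u=\phi^{-1}(u)$ a *leaf*. On it, $D\phi=(I-uu^T)A/\|c\|$, which maps onto $u^\perp$ exactly when
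$$\operatorname{range}A(z)+\mathbb Ru=\mathbb R^m.\tag{5}$$
Near a point satisfying (5), $N_u$ is an analytic manifold of dimension $k+1$, with tangent space $\{v:Av\in\mathbb Ru\}$. Let $f_u$ be the restriction of $\|c\|=u^Tc$ to $N_u$, so that $df_u[v]=u^TAv$.

At a regular point, the tangent space is the orthogonal sum of $\ker A$ and $\mathbb RA^\dagger u$. The differential $df_u$ vanishes on $\ker A$ and equals $1$ at $A^\dagger u$. Hence $\operatorname{grad}f_u=A^\dagger u/\|A^\dagger u\|^2$, and (2) becomes
$$\frac{dz}{d\tau}=-\|c\|\,\|A^\dagger u\|^2\operatorname{grad}f_u.\tag{6}$$
Up to a change of time, this is the flow (3) for minimizing $\|c\|$ on the leaf.

### 2.2 The traps

**Definition.** A point $z$ is a *trap* if $A(z)$ has rank $m-1$ and some $\lambda$ satisfies
$$A(z)^T\lambda=0,\qquad\lambda^Tc(z)>0,\qquad\operatorname{Hess}(\lambda^Tc)(z)\succeq0\ \text{ on }\ker A(z).$$
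It is a *strict trap* if this Hessian is positive definite on $\ker A(z)$.

Every trap satisfies (5). Conversely, let $z\in N_u$ be a singular point satisfying (5). Then $A$ has rank $m-1$ and $u\notin\operatorname{range}A$. So the tangent space of $N_u$ is $\ker A$, and $z$ is a critical point of $f_u$.

Choose $\lambda\in\ker A^T$ with $\lambda^Tu=1$. Then $f_u=\lambda^Tc$ on $N_u$, and $z$ is a critical point of $\lambda^Tc$ on $M$. Therefore
$$\operatorname{Hess}f_u(z)=\operatorname{Hess}(\lambda^Tc)(z)\big|_{\ker A(z)}.\tag{7}$$

## 3 Convergence Analysis

We first work on one leaf, using the stable manifold argument familiar from [9].

**Lemma 1.** *Let $u$ be a regular value of $\phi$. For almost every regular $z_0\in N_u$, if the trajectory is bounded and $\tau^*<\infty$, then it converges to a trap.*

**Proof.** By (4), such a trajectory stays in a compact subset of $N_u$. By (6), it is a trajectory of $dz/dt=-\operatorname{grad}f_u$ in a new time $t$.

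Suppose that $t$ stayed bounded. Equilibria are not reached in finite time, so the trajectory would end at a noncritical point of $f_u$. That point is regular, which contradicts the maximality of $\tau^*$. Hence $t\to\infty$. A precompact analytic gradient trajectory converges to a critical point [11]. By (7), the limit is a trap unless $\operatorname{Hess}f_u$ has a negative eigenvalue there.

By the center-stable manifold theorem [19], each critical point with a negative eigenvalue has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such critical points. A trajectory converging to one of them lies in one of the submanifolds at some integer time. The flow maps are diffeomorphisms between open sets, so the corresponding initial points form a null set. ∎

**Theorem 1.** *(i) For almost every $z_0\in M$ with a bounded trajectory, either the trajectory converges to a trap in finite time, or $\tau^*=\infty$ and $c(z(\tau))\to0$. In the latter case it converges to a zero of $c$, provided that all zeros are regular.*

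*(ii) If there is a strict trap, then $\tau^*<\infty$ on a nonempty open set of infeasible initial points.*

**Proof.** (i) By Sard's theorem, almost every $u$ is a regular value of $\phi$. Also, $\phi$ is a submersion near every regular infeasible point. So Lemma 1 and Fubini's theorem give the alternative. If $\tau^*=\infty$ and all zeros are regular, then the closure of the trajectory is a compact set of regular points. Its speed is therefore $O(e^{-\tau})$, and it converges.

(ii) By (5), there are local coordinates $(u,w)$ with $u=\phi$ in which the strict trap is $(u^*,0)$. By (7), we can choose a small $r$ and a level $\ell$ with
$$\|c(u^*,0)\|<\ell<\min_{\|w\|=r}\|c(u,w)\|\quad\text{for all $u$ near }u^*.$$
Start at a regular point with such a $u$, with $\|w\|<r$ and $\|c\|<\ell$. The trajectory preserves $u$ and cannot reach $\|w\|=r$. It thus stays in a compact set on which $c\ne0$, and (4) forces $\tau^*<\infty$. ∎

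**Remark 1.** Part (ii) uses only (4). So no other right inverse in place of $A^\dagger$ can avoid strict traps.

**Remark 2.** Suppose that the trajectory converges to a regular zero. Then the Euclidean continuation Newton iteration $z_{j+1}=z_j-\alpha A(z_j)^\dagger c(z_j)$, with $\alpha=\Delta\tau/(1+\Delta\tau)$, converges to a zero for every small fixed $\Delta\tau$. Indeed, Euler's method tracks the flow until it is close to that zero. From there on, $\|c(z_{j+1})\|\le(1-\alpha/2)\|c(z_j)\|$, and the remaining steps have total length $O(\|c(z_j)\|)$.

## 4 Random Test Problems

### 4.1 The model

Fix $d\ge2$, take $M=S^n$, and let
$$c_i(z)=\langle T_i,z^{\otimes d}\rangle,\qquad i=1,\dots,m,$$
where the tensors $T_i$ have independent standard normal entries. These are the Kostlan systems of [16].

Below, $n$ is large, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants independent of $n$ and $k$. A GOE matrix has density proportional to $\exp(-\operatorname{tr}G^2/4)$.

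Let $Q_i=\nabla^2c_i/\sqrt{d(d-1)}$, with the Hessian taken in $\mathbb R^{n+1}$, and let $Q_\lambda=\sum_i\lambda_iQ_i$. On the tangent space $z^\perp$,
$$\operatorname{Hess}(\lambda^Tc)=\sqrt{d(d-1)}\,Q_\lambda-d\,(\lambda^Tc)I.\tag{8}$$
We use the following standard facts.

**(F1)** For fixed $z$, the entries of $c(z)$ and $A(z)/\sqrt d$ are standard normal, the matrices $Q_i(z)|_{z^\perp}$ are GOE, and all are independent.

For $z'\ne\pm z$, put $q=z^Tz'$ and $W=\{z,z'\}^\perp$. Then $A(z)|_W$ and $A(z')|_W$ have entrywise correlation $q^{d-1}$, and are independent of $c(z),c(z')$. The matrices $Q_i(z)|_W$ and $Q_i(z')|_W$ have entrywise correlation $q^{d-2}$, and are independent of $c$ and $A$ at both points. To see this, sort the monomials by their degree in the variables of $W$.

**(F2)** W.h.p., $c$ and its first three derivatives have norm at most $C\sqrt n$ on the unit ball [16, Lemma 2.1]. We call this event $\mathcal G$. By parametric transversality, all zeros on $S^n$ are almost surely regular.

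**(F3)** The probability $\pi_r$ that an $r\times r$ GOE matrix is positive definite is $3^{-(1+o(1))r^2/4}$. The law of its eigenvalues divided by $\sqrt r$ satisfies a large deviation principle at speed $r^2$. The good rate function has minimum $(\ln3)/4$ over the laws on $[0,\infty)$; see [2, 3], and [8] for the constant.

The closed sets $\{\mu:\mu((-\infty,-s))\le s\}$ decrease to that set of laws as $s\downarrow0$. Hence, for each $\gamma\in(0,1)$, there is $\omega\in(0,1)$ such that for large $r$,
$$\mathbb P\big(\text{at most $2\omega r$ eigenvalues lie below }-2\omega\sqrt r\big)\le3^{-(1-\gamma)r^2/4}.\tag{9}$$

**(F4)** An $m\times N$ matrix with independent centered Gaussian rows of covariance $\Sigma$ has norm at most $\|\Sigma\|^{1/2}(\sqrt m+\sqrt N+s)$, except with probability $e^{-s^2/2}$.

**(F5)** Let $X,X'$ be jointly Gaussian standard vectors whose cross-covariance has norm at most $\rho$. Nelson's inequality [17] gives
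$$\mathbb P(X\in E,\ X'\in E')\le\big(\mathbb P(X\in E)\,\mathbb P(X'\in E')\big)^{1/(1+\rho)}.$$

### 4.2 The rotation of the null space

The next lemma locates the scale on which $\ker A(z)$ changes. This scale is $\sqrt{k/n}=n^{-1/4+o(1)}$, and the sphere contains $n^{n/4+o(n)}$ cells of that size. The threshold arises from the balance $3^{k_n^2/4}=n^{n/4}$.

**Lemma 2.** *Let $A,A'$ be $m\times N$ standard Gaussian matrices with entrywise correlation $\rho$, where $N=m+r$, $1\le r\le m$ and $\delta^2=1-\rho^2>0$. Let $\theta_1,\dots,\theta_r$ be the principal angles between their kernels. Then*
$$\mathbb P\Big(\sum_i\cos^2\theta_i\ge t\Big)\le\exp\big(Cr^2\ln N-N\delta^2t/C\big).\tag{10}$$
*If $\delta^2\le r/N$ and $0<\beta\le1$, then also*
$$\mathbb P\big(\tan^2\theta_i\ge\beta\text{ for at least $j$ indices}\big)\le e^{Cr^2}\Big(\frac{2N\delta^2}{r\beta}\Big)^{jr/2}.\tag{11}$$

**Proof.** Let $Z_a=\prod_{i=1}^m2^{a/2}\Gamma(\frac{i+a}2)/\Gamma(\frac i2)$ be the $a$th absolute moment of an $m\times m$ Gaussian determinant.

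Multiply both matrices on the right by an orthogonal matrix chosen uniformly among those that turn $A$ into $[B,0]$. Comparing Wishart densities shows that $B$ has density $|\det B|^r/Z_r$ with respect to the Gaussian law. The matrix $A'$ becomes $[B',\delta G_2]$, where $B'=\rho B+\delta G_1$ and $G_1,G_2$ are independent standard Gaussian matrices. Thus $\tan\theta_i=\delta y_i$, where the $y_i$ are the singular values of $Y=B'^{-1}G_2$. The density of $Y$ is
$$p(Y)=(2\pi)^{-mr/2}Z_r^{-1}\,\mathbb E\big[|\det B|^r|\det B'|^re^{-\|B'Y\|_F^2/2}\big],$$
where, in this expectation, $B$ and $B'$ are standard Gaussian with correlation $\rho$.

By invariance we may take $Y$ diagonal. Put $\xi_i=1/(1+y_i^2)$. The exponential weight has mass $\prod_i\xi_i^{m/2}$. It changes the entry variance in column $i\le r$ of $B'$ to $\xi_i$, and that of $B$ to $\delta^2+\rho^2\xi_i$.

For $\rho=0$, this gives the exact density $p_0(Y)=(2\pi)^{-mr/2}Z_r\prod_i\xi_i^{N/2}$. In general, the Cauchy–Schwarz inequality gives
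$$p(Y)\le\frac{Z_{2r}}{Z_r^2}\prod_{i=1}^r(\delta^2+\rho^2\xi_i)^{r/2}\,p_0(Y).\tag{12}$$

The quantity $\ln(Z_{2r}/Z_r^2)$ is a sum of $m$ second differences of $\ln\Gamma$ with step $r/2$. Each is at most $Cr$. The $i$th is also at most $r^2/(2i)+r^2/i^2$, since $(\ln\Gamma)''(x)\le1/x+1/x^2$. Splitting the sum at $i=r$ gives
$$Z_{2r}/Z_r^2\le e^{Cr^2}(N/r)^{r^2/2}.\tag{13}$$

Under $p_0$ the two kernels are independent. So $S=\sum_i\xi_i$ is distributed as the squared Frobenius norm of an $r\times r$ corner of a Haar rotation, and has mean $r^2/N$. A 1-Lipschitz function on $SO(N)$ is sub-Gaussian with variance proxy $C/N$ [14]. Applying this to $\sqrt S$ gives an absolute $\kappa>0$ with
$$\mathbb E_{p_0}e^{\kappa NS}\le e^{Cr^2}.\tag{14}$$

The product in (12) is at most one, and $\cos^2\theta_i\le\xi_i/\delta^2$. Hence (10) follows from Markov's inequality.

For (11), put $x_i=(N/r)(\delta^2+\xi_i)$, so that $p/p_0\le e^{Cr^2}\prod_ix_i^{r/2}$. If $\tan^2\theta_i\ge\beta$, then $x_i\le2N\delta^2/(r\beta)$. Use this for $j$ indices, and use $x_i^{r/2}\le C^re^{\kappa rx_i}$ for the others. Since $r\sum_ix_i\le r^2+NS$, the estimate (14) gives (11). ∎

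### 4.3 The absence of traps

As in [16], we combine GOE large deviations with a union bound. Lemma 2 lets us use a net coarse enough to give the sharp constant.

We write $\mathcal P(z;j,t)$ for the following property: there are a unit vector $\lambda$ and a subspace $L\subset\ker A(z)$ with $\dim L\ge k-j$ and $Q_\lambda(z)\succeq-tI$ on $L$. By (8), every trap satisfies $\mathcal P(z;0,0)$.

**Lemma 3.** *Let $\gamma,\omega$ be as in (9), and let $G_1,\dots,G_m$ be independent $r\times r$ GOE matrices with $r\ge\sqrt n$. With probability at least $1-e^{Cn}3^{-(1-\gamma)r^2/4}$, no unit $\lambda$ satisfies $\sum_i\lambda_iG_i\succeq-\omega\sqrt r\,I$ on a subspace of codimension at most $\omega r$.*

**Proof.** Write $G_\lambda=\sum_i\lambda_iG_i$. By (F4), $\|G_\lambda\|_F\le6r\|\lambda\|$ for all $\lambda$, except with probability $e^{-2r^2}$. Let $\lambda'$ be the point nearest to $\lambda$ in an $(\omega^2/6)$-net of size $e^{Cn}$. Then $G_\lambda-G_{\lambda'}$ has at most $\omega r$ eigenvalues of modulus greater than $\omega\sqrt r$. So if $\lambda$ has the stated property, then $G_{\lambda'}$ lies in the event of (9). A union bound finishes the proof. ∎

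Fix an $n^{-4}$-net $\mathcal N$ of $S^n$ with at most $(3n^4)^{n+1}$ points.

**Lemma 4.** *Let $j\le m$ and $jk\ge5n$. W.h.p., for all $z^*\in S^n$ and $z\in\mathcal N$ with $\|z-z^*\|\le n^{-4}$, the property $\mathcal P(z^*;0,0)$ implies $\mathcal P(z;j,1)$.*

**Proof.** Suppose that $j$ of the $m$ singular values of $A(z)$ are at most $n^{-2}$. Let $U$ contain the corresponding left singular vectors, and choose a set $I$ of $j$ rows maximizing $|\det U_I|$. By Cramer's rule, the entries of $UU_I^{-1}$ have modulus at most one. Hence each row of $A(z)$ indexed by $I$ is within $n^{-3/2}$ of the span of the rows outside $I$.

This span has codimension $k+j$, so the event has probability at most $m^jn^{-3j(k+j)/2}\le n^{-jk}$. W.h.p., it occurs at no point of $\mathcal N$, and $\mathcal G$ holds.

Now take $\lambda$ and $L$ from $\mathcal P(z^*;0,0)$. Let $L_1$ consist of the vectors in $L$ orthogonal to $z$ and to the right singular vectors of the fewer than $j$ small singular values. Then $\dim L_1\ge k-j$. A unit $v\in L_1$ satisfies $\|A(z)v\|\le Cn^{-7/2}$, so it is within $Cn^{-3/2}$ of $\ker A(z)$. Thus the projection of $L_1$ onto $\ker A(z)$ has the same dimension, and $Q_\lambda(z)\succeq-(C/n)I$ on it. ∎

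**Lemma 5.** *Let $0<\epsilon<1$ and $k\ge(1+\epsilon)k_n$. W.h.p., there is no trap.*

**Proof.** We exclude $\mathcal P(z^*;0,0)$ at every point. This property persists when equations are added, so we may assume $k=\lceil(1+\epsilon)k_n\rceil$. Choose $\gamma$ with $(1-\gamma)(1+\epsilon)^2\ge1+2\epsilon$, and put $j=\lceil\omega k/4\rceil$ and $\eta=\epsilon/4$.

Take an $n^{-1/4-\eta}$-net $\mathcal N_0$ with at most $n^{(1+\epsilon+o(1))n/4}$ points. By (F1) and Lemma 3, the property $\mathcal P(z;\omega k,\omega\sqrt k)$ has probability at most $e^{Cn}n^{-(1+2\epsilon)n/4}$ at a fixed $z$. So w.h.p. it fails at every point of $\mathcal N_0$.

For $z'\in\mathcal N$, let $z$ be the nearest point of $\mathcal N_0$. By Lemma 4, it suffices to show that, w.h.p., for all these pairs,
$$\mathcal P(z';j,1)\ \Longrightarrow\ \mathcal P(z;\omega k,\omega\sqrt k).\tag{15}$$

We may assume $z\ne z'$. Apply (11) to $A(z)|_W$ and $A(z')|_W$, with $r=k-1$, $\delta^2\le Cn^{-1/2-2\eta}$ and $\beta=n^{-\eta}$. Except with probability $\exp(-k^2\ln n/C)$, there are $k-1-j$ pairs of principal vectors with $\tan^2\theta_i<\beta$. They form matrices $V,V'$ with orthonormal columns in $\ker A(z)\cap W$ and $\ker A(z')\cap W$, and $\|V-V'\|\le\sqrt\beta$.

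Condition on both Jacobians. By (F1), the matrices
$$\Delta_i=V^TQ_i(z)V-V'^TQ_i(z')V'$$
are independent centered Gaussians whose covariance has norm at most $C(\beta+1-q^{d-2})\le C\beta$. By (F4), except with probability $\exp(-k^2\ln^2n/2)$, every unit $\lambda$ satisfies $\|\sum_i\lambda_i\Delta_i\|_F\le C\sqrt\beta\,k\ln n$. In that case $\sum_i\lambda_i\Delta_i$ has at most $j$ eigenvalues of modulus greater than $\omega\sqrt k/2$.

Now take $\lambda$ and $L$ from $\mathcal P(z';j,1)$. Almost surely $\dim\ker A(z')=k$, so $\{w:V'w\in L\}$ has dimension at least $k-1-2j$. Intersect it with the orthogonal complement of the exceptional eigenvectors, and apply $V$. This proves $\mathcal P(z;3j+1,1+\omega\sqrt k/2)$, and hence (15).

There are $e^{O(n\ln n)}$ pairs, while $k^2\ln n\ge n\ln^2n/C$. A union bound completes the proof. ∎

### 4.4 The existence of strict traps

Let $k=\lfloor(1-\epsilon)k_n\rfloor$ with $0<\epsilon<1$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $A(z)$, and let $\lambda$ be the unit left singular vector of $\sigma_m$ with $\lambda^Tc(z)\ge0$. Let $K$ be the $(k+1)$-dimensional space spanned by $\ker A(z)$ and the corresponding right singular vector. We define $\mathcal E(z)$ as the event
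$$\sigma_m\le n^{-20},\qquad\sigma_{m-1}\ge n^{-1},\qquad n^{-4}\le\lambda^Tc(z)\le n^{-3},\qquad Q_\lambda(z)\succeq n^{-2}I\ \text{ on }K.$$

**Lemma 6.** *If $\mathcal G$ and $\mathcal E(z)$ hold, then there is a strict trap.*

**Proof.** For $y\in z^\perp$, put $\tilde c(y)=c(y+\sqrt{1-\|y\|^2}\,z)$. Let $U$ contain the other $m-1$ left singular vectors, and set
$$\Phi(y,\mu)=\big(D\tilde c(y)^T(\lambda+U\mu),\ U^T(\tilde c(y)-\tilde c(0))\big).$$
Then $\|\Phi(0)\|\le n^{-20}$, the derivative $D\Phi$ is $n$-Lipschitz on the ball of radius $1/2$, and
$$D\Phi(0)=\begin{pmatrix}H&J^T\\J&0\end{pmatrix},\qquad H=\operatorname{Hess}(\lambda^Tc)(z),\quad J=U^TA(z).$$
Here $\ker J=K$, $\|J^\dagger\|\le n$ and $\|H\|\le n$. By (8), $H\succeq n^{-2}I$ on $K$. Solving successively for the components in $K^\perp$, in $K$ and in $\mu$ gives $\|D\Phi(0)^{-1}\|\le n^7$.

By the Newton–Kantorovich theorem, $\Phi$ has a zero $(y,\mu)$ of norm at most $2n^{-13}$. Put $\lambda^*=\lambda+U\mu$. The matrix $U^TD\tilde c(y)$ is within $2n^{-12}$ of $J$. So $D\tilde c(y)$ has rank $m-1$, and each unit vector in its kernel is within $2n^{-11}$ of $K$. On that kernel, the Hessian of $\lambda^{*T}\tilde c$ is at least $n^{-2}-Cn^{-10}>0$. Finally, $\lambda^{*T}\tilde c(y)\ge n^{-4}-Cn^{-12}>0$. ∎

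**Lemma 7.** *For large $r$, we have $\pi_{r+1}\ge r^{-Cr}\pi_r$. Moreover, $p=\mathbb P(\mathcal E(z))$ satisfies $n^{-Ck}\pi_{k+1}\le p\le\pi_{k+1}$. Consequently,*
$$p=n^{-((1-\epsilon)^2+o(1))n/4}.\tag{16}$$

**Proof.** For an $r\times r$ GOE matrix $G$, a shift of the density gives
$$\mathbb P(G\succ sI)=\mathbb E\big[\mathbf 1_{G\succ0}\,e^{-s\operatorname{tr}G/2-s^2r/4}\big].$$
Since $\mathbb P(\operatorname{tr}G>2r^{3/2})\le e^{-r^2}=o(\pi_r)$, we obtain $\mathbb P(G\succ r^{-2}I)\ge\pi_r/2$. Such a matrix stays positive definite when it is bordered by a column of norm below $1/r$ and a diagonal entry above one. This proves the first claim.

The first $m-1$ rows of $A(z)$ form a matrix $A_0$ with $\mathbb E\operatorname{tr}(A_0A_0^T)^{-1}=(m-1)/(dk)$. So its least singular value is at least $1/n$ with probability at least $1/2$. The last row is within $n^{-20}$ of the row space of $A_0$ with probability at least $n^{-Ck}$. These two events imply the first two conditions of $\mathcal E(z)$.

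By (F1), the third condition has conditional probability at least $n^{-4}$. The fourth has conditional probability between $\pi_{k+1}/2$ and $\pi_{k+1}$. Now (F3) gives (16). ∎

**Lemma 8.** *Let $d\ge7$ and $0\le k\le(1-\epsilon)k_n$. W.h.p., there is a strict trap.*

**Proof.** When independent equations are added, a given strict trap almost surely remains one, with $\lambda$ padded by zeros. So we may assume $k=\lfloor(1-\epsilon)k_n\rfloor$.

Let $X$ be the normalized volume of the set where $\mathcal E(z)$ holds. Then $\mathbb EX=p$ and $\mathbb P(X>0)\ge p^2/\mathbb EX^2$. By Lemma 6, it suffices to prove
$$\frac{\mathbb EX^2}{p^2}=\int R(q)\,\nu(dq)\le1+o(1),\qquad R(q)=\frac{\mathbb P(\mathcal E(z)\cap\mathcal E(z'))}{p^2}.$$
Here $\nu$ is the law of $q=z^Tz'$ for independent uniform points. Its density is at most $C\sqrt n\,(1-q^2)^{(n-2)/2}$. We put $\eta=\epsilon/4$ and distinguish three cases.

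(i) Suppose $|q|\le n^{-\eta/10}$. The event $\mathcal E(z)$ depends only on the tensors $\Pi_zT_i$, where $\Pi_z$ projects onto the span of the pure tensors with at least $d-2$ factors equal to $z$. This projector is a sum of at most $d^2$ tensor products of projectors, each with at least $d-2$ factors $zz^T$. Hence $\|\Pi_z\Pi_{z'}\|\le C|q|^{d-4}\le C|q|^3$. By (F5) and (16),
$$R(q)\le\exp(C|q|^3n\ln n)\le\exp(s_nnq^2),\qquad s_n=Cn^{-\eta/10}\ln n.$$
The moments of $\sqrt n\,q$ are dominated by Gaussian moments. So this case contributes at most $(1-2s_n)^{-1/2}=1+o(1)$.

(ii) Suppose $|q|>n^{-\eta/10}$ and $1-q^2\ge n^{-1/2+\eta}$. Apply (10) to $A(z)|_W$ and $A(z')|_W$, with $\delta^2\ge1-q^2$ and $t=kn^{-\eta/2}$. The exceptional probability is at most $\exp(-n^{1+\eta/3})\le p^2$. Outside that event, there are $\ell=k-1-\lceil kn^{-\eta/4}\rceil$ pairs of principal vectors, forming matrices $V,V'$ with $\|V^TV'\|^2\le n^{-\eta/4}$.

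Condition on $c$ and $A$ at both points, which fixes $\lambda,\lambda',V,V'$. By (F1), $V^TQ_\lambda(z)V$ and $V'^TQ_{\lambda'}(z')V'$ are $\ell\times\ell$ GOE matrices. Their normalized cross-covariance has norm at most $\|V^TV'\|^2$. Both are positive definite on $\mathcal E(z)\cap\mathcal E(z')$. Thus (F5) and Lemma 7 give
$$R(q)\le1+p^{-2}\pi_\ell^{2/(1+n^{-\eta/4})}\le\exp(Cn^{1-\eta/4}\ln^2n).$$
This case has $\nu$-measure at most $2\exp(-n^{1-\eta/5}/2)$, so it contributes $o(1)$.

(iii) Suppose $1-q^2<n^{-1/2+\eta}$. This case has $\nu$-measure at most $n^{-(1-2\eta+o(1))n/4}$, and $R\le1/p$. Since $(1-\epsilon)^2<1-2\eta$, it contributes $o(1)$ by (16). ∎

### 4.5 The number of spare variables

We can now answer the question of Section 1.

**Theorem 2.** *Fix $d\ge2$ and $0<\epsilon<1$.*

*(i) If $n-m\ge(1+\epsilon)\sqrt{n\log_3n}$, then w.h.p. the flow (2) exists for all time and converges to a zero of $c$ from almost every $z_0\in S^n$.*

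*(ii) If $d\ge7$ and $n-m\le(1-\epsilon)\sqrt{n\log_3n}$, then w.h.p. the flow breaks down in finite time, with nonzero residual, on a nonempty open set of initial points.*

**Proof.** All trajectories are bounded, and all zeros are almost surely regular. Combine Theorem 1 with Lemma 5 for (i), and with Lemma 8 for (ii). ∎

A single trajectory only meets the traps on its own leaf. This removes the logarithm.

**Theorem 3.** *For each $d\ge2$ there is a constant $C_d$ with the following property. If $n-m\ge C_d\sqrt n$ and $z_0\in S^n$ is chosen independently of $c$, then w.h.p. the flow from $z_0$ exists for all time and converges to a zero of $c$.*

**Proof.** By rotational invariance we may take $z_0$ uniform. By Theorem 2(i), we may assume $k\le2k_n$. Take $\gamma=1/2$ and $j=\lceil\omega k/4\rceil$, and choose $C_d$ so large that $jk\ge5n$.

By Theorem 1, failure almost surely requires a trap $z^*$ with $c(z^*)\in\mathbb Rc(z_0)$. By Lemma 4 and (F2), outside an event of probability $o(1)$, some $z\in\mathcal N$ then satisfies
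$$\mathcal P(z;j,1)\qquad\text{and}\qquad\operatorname{dist}\big(c(z),\mathbb Rc(z_0)\big)\le C\sqrt n\,n^{-4}.\tag{17}$$

Fix $z$ and $z_0$, and put $q=z^Tz_0$ and $W=\{z,z_0\}^\perp$. Intersecting $L$ with $W$ and applying Lemma 3, we see that the first condition has probability at most $e^{Cn}3^{-(k-1)^2/8}$. By (F1), this bound holds conditionally on $c(z)$ and $c(z_0)$.

Moreover, $c(z)=q^dc(z_0)+\sqrt{1-q^{2d}}\,g$ with an independent standard Gaussian vector $g$. So the second condition has probability at most $e^{Cn}\big(n^{-4}/\sqrt{1-q^2}\big)^{m-1}$.

Since $m-1\le n-2$, we have $\int(1-q^2)^{-(m-1)/2}\,d\nu\le C\sqrt n$. Averaging over $z_0$ and summing over $\mathcal N$, the probability of (17) is at most
$$e^{Cn}\,n^{4(k+2)}\,3^{-(k-1)^2/8}.$$
This tends to zero when $C_d$ is large enough. ∎

## 5 Conclusions

The feasibility flow (2) is a projected gradient flow on each of its leaves. For almost every bounded trajectory, rank loss matters only at traps. In random systems of fixed degree $d\ge7$, the traps disappear at $\sqrt{n\log_3n}$ spare variables. Between $C_d\sqrt n$ and this threshold, the failing initial points contain an open set but have vanishing measure.

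For $2\le d\le6$, we have proved only the sufficiency of the threshold. The restriction on $d$ enters only in case (i) of Lemma 8. We have also not determined whether the order $\sqrt n$ in Theorem 3 is optimal, or whether Theorem 1 extends to the trust-region time steps and reused Jacobians of [13].

## References

1. N. S. Bedrossian, J. Paradiso, E. V. Bergmann, D. Rowell, Redundant single gimbal control moment gyroscope singularity analysis, *J. Guid. Control Dyn.* 13 (1990).
2. G. Ben Arous, A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Related Fields* 108 (1997).
3. G. Borot, A. Guionnet, Asymptotic expansion of β matrix models in the one-cut regime, *Comm. Math. Phys.* 317 (2013).
4. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, 2001 (source of (F4)).
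5. F. H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.* 16 (1972).
6. R. H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Math. Program.* 99 (2004).
7. Y. Chitour, Z. Ji, E. Trélat, Hadamard–Lévy theorems for maps taking values in a finite dimensional space, arXiv:2510.11206.
8. D. S. Dean, S. N. Majumdar, Extreme value statistics of eigenvalues of Gaussian random matrices, *Phys. Rev. E* 77 (2008).
9. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019).
10. A. Lerario, M. Stecconi, Maximal and typical topology of real polynomial singularities, arXiv:1906.04444.
11. S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, *Seminari di Geometria 1982–1983*, Bologna, 1984.
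12. X.-L. Luo, H. Xiao, Generalized continuation Newton methods and the trust-region updating strategy for the underdetermined system, arXiv:2103.05829.
13. X.-L. Luo, H. Xiao, S. Zhang, The regularization continuation method for optimization problems with nonlinear equality constraints, arXiv:2303.14692.
14. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
15. A. Montanari, E. Subag, Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326.
16. A. Montanari, E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.
17. E. Nelson, The free Markoff field, *J. Funct. Anal.* 12 (1973).
18. B. Polyak, A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, arXiv:1703.07810.
19. M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.
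20. S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* 3 (1976).
21. K. Tanabe, Continuous Newton–Raphson method for solving an underdetermined system of nonlinear equations, *Nonlinear Anal.* 3 (1979).
22. K. Tanabe, A geometric method in nonlinear programming, *J. Optim. Theory Appl.* 30 (1980).
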